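# Exploiting Unknown Low-Rank Similarity in Multi-Armed Bandit Tasks in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent plays $J$ stochastic bandit tasks on the same $K$ arms for $T$ steps in total. The tasks arrive in an arbitrary order, and the agent is told nothing about how they are related. We give a polynomial-time algorithm that transfers reward samples between tasks. Whenever the matrix of mean rewards has rank $r$, its regret is
$$\tilde O\Big(r^3\big[\sqrt{(J+K)T}+(JK)^{1/5}T^{3/5}\big]\Big).$$
No incoherence, condition-number, separation or task-diversity assumption is made. The algorithm does not know $r$, tolerates approximate low rank, and always retains the no-transfer rate $\tilde O(\sqrt{JKT})$. For fixed $r$, the bound is optimal up to logarithms when $T\le (J+K)^5/(JK)^2$. Outside this range a gap to the lower bound remains. With a different tuning, the algorithm finds an $\alpha$-optimal policy from $\tilde O(r^6(J+K)/\alpha^2)$ samples, which is optimal up to logarithms and the power of $r$.

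## I. INTRODUCTION

A recommender system faces one bandit task for every user. When the catalogue is large, no user stays long enough to try every item, so the system has to reuse rewards collected from other users. Rahul and Katewa [1], [2] showed how to do this when the mean rewards of different tasks are close, given a known or estimated bound on their distance. Two users can, however, have opposite tastes and still be informative about each other. It is enough that their preferences depend on a few common factors.

This paper studies transfer under that wider notion of similarity: the matrix of mean rewards is close to a matrix of low rank. The agent knows neither the factors, nor their number, nor the approximation error. Standard matrix completion does not solve this problem. Its efficient methods need an incoherent, well-conditioned matrix and nearly uniform samples. An agent with small regret samples mostly the near-optimal arms of each task, and these form a sparse and irregular pattern.

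Our algorithm avoids matrix completion. It discovers a short list of *probe arms* and regresses every other arm on them. Probes may be poor arms, so only a random fraction of the tasks measure them. The main step is to show that the remaining tasks can use the regressions without measuring their own covariates.

**Related Work.** Sequential transfer was studied for a finite set of models in [3] and for nearby tasks in [1], [2]. If the matrix has only $r$ distinct rows, Lee et al. [4] obtain regret $\tilde O(\sqrt{r^3(J+K)T})$; see also [5]. For general rank $r$, the bound in [4] has order $(J+K)^{1/(3r+2)}T^{(3r+1)/(3r+2)}$. This is the best published transfer guarantee we know of that assumes only a bound on the rank.

Faster rates have needed more structure. Jain and Pal [6] obtain exponent $2/3$ for incoherent matrices and $1/2$ for rank one, while [7] and [8] assume clusters and anchor items. Jedra et al. [9] obtain $\tilde O((J+K)^{3/4}\sqrt T)$ for incoherent, well-conditioned matrices of fixed rank with nearly uniform arrivals. They ask whether $\tilde O(\sqrt{\mathrm{poly}(r)(J+K)T})$ is attainable. Duong et al. [10], [11] study transfer without task diversity in linear bandits.

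Several of our ingredients are borrowed. Enlarging a basis when a test fails appears in [12], [13], and exploring in randomly chosen tasks appears in [10]. Storing only samples that a regression cannot yet predict follows [14], and we count them by the determinant argument of [15]. Protecting against outliers with disjoint representative sets is the peeling idea of [16].

**Main Contributions.**

1. We give a polynomial-time algorithm with regret exponent $3/5$ for every bounded low-rank matrix and every order of arrival. It adapts to the rank and the approximation error, and it never loses the worst-case no-transfer rate (Theorem 1).
2. For fixed rank and tasks of length $n$, it attains the minimax rate up to logarithms once $J\ge K\sqrt n$.
3. For policy identification, it attains the optimal dependence on $J$, $K$ and the accuracy in all regimes (Theorem 2).

**Notations:** We write $[m]=\{1,\dots,m\}$ and $\Lambda=\lceil\log_2(2T)\rceil$. The notation $\tilde O$ hides absolute constants and fixed powers of $\Lambda$. Unmarked norms are Euclidean or spectral, and $\|x\|_M=\sqrt{x^\top Mx}$. We write $M\preceq M'$ if $M'-M$ is positive semidefinite.

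## II. PRELIMINARIES AND PROBLEM STATEMENT

The agent knows $J$, $K$ and $T$, where $J\le T$ and $2\le K\le T$. A schedule $j_1,\dots,j_T\in[J]$ is fixed before play. At step $t$ the agent sees $j_t$, pulls an arm $I_t\in[K]$ and receives a reward in $[0,1]$. Rewards are independent, and their distribution depends only on the task and the arm. A sorted schedule gives the sequential setting of [1]. Random arrivals, as in [4], [9], are covered by conditioning on the schedule.

Let $\mu_k^j$ be the mean reward of arm $k$ in task $j$, and let $\Delta_k^j=\max_i\mu_i^j-\mu_k^j$ be its gap. The regret is
$$R_T=\mathbb E\sum_{t=1}^T\Delta_{I_t}^{j_t}.$$

We make no assumption on the means. Our bounds depend on the following measure of similarity.

**Definition 1.** For $r\ge1$, let
$$\xi_r=\min_{\operatorname{rank}M\le r}\ \max_{j,k}|\mu_k^j-M_{jk}|.$$

The constant matrix $1/2$ shows that $\xi_r\le1/2$. If all tasks are within $\epsilon$ of each other, as in [2], then $\xi_1\le\epsilon$. If every task is a mixture of $r$ unknown types, then $\xi_r=0$.

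**Remark 1.** Even when $\xi_2=0$, every algorithm has worst-case regret $\Omega(\sqrt{(J+K)T})$. Identical tasks form one $K$-armed bandit with $T$ steps. Equally long tasks in which arms $2,\dots,K$ share a distribution form $J$ unrelated two-armed bandits. The standard lower bound [17] gives $\Omega(\sqrt{KT})$ in the first case and $\Omega(\sqrt{JT})$ in the second.

## III. ALGORITHMS AND REGRET ANALYSIS

### A. No Transfer-UCB (NT-UCB)

The baseline runs a separate copy of UCB in each task.

**Lemma 1.** Over at most $n\le T$ steps on at most $K$ arms, UCB has regret $\tilde O(\sqrt{Kn})$. NT-UCB has regret $\tilde O(\sqrt{JKT})$.

*Proof.* By [18, Theorem 7.2], the regret of UCB is at most $8\sqrt{Kn\log n}+3K$. It is also at most $n$, which gives the first claim. The second follows by the Cauchy–Schwarz inequality. ∎

### B. Probe-Transfer (PT) for regret minimization

PT has two parameters: a probing rate $\beta\in(0,1]$ and a cap $s_{\max}$ on the number of probes. Put
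$$n=\lceil T/J\rceil,\qquad \rho=\sqrt{\frac{J+K}{T}}+\Big(\frac{JK}{\beta T^2}\Big)^{1/4}.\tag{1}$$

*Blocks and levels.* The steps of each task are cut into consecutive *blocks* of $n$ steps, of which the last may be shorter. There are at most $2J$ blocks, and $2Jn\le4T$. A block acts only on its own steps and stops when they run out. It keeps a candidate set $A$, initially $[K]$, and passes through levels $\ell=1,2,\dots$.

Fix a level and put $\varepsilon=2^{-\ell}$. Block $b$ *queries* arm $k$ by pulling it $2\Lambda/\varepsilon^2$ times. The answer $y_{bk}$ is the average reward. If the block queries the same arm again at this level, it keeps the first answer.

*Shared state.* Each level has a state shared by all blocks. The state consists of a list $S$ of probe arms, initially $(1)$, and a collection of stored pairs $(x,y)$ for each arm, initially empty. Let $s=|S|$. The covariate of block $b$ is $x_b=(y_{bi})_{i\in S}\in[0,1]^s$. Summing over the pairs stored for arm $k$, define
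$$\Sigma_k=\varepsilon^2I+\sum xx^\top,\qquad \hat c_k=\Sigma_k^{-1}\sum xy.$$
The following quantities depend on $s$:
$$L=10s\Lambda,\qquad \tau=6\varepsilon\sqrt{sL},\qquad w=4\tau\sqrt L=240\Lambda s^{3/2}\varepsilon,$$
$$Q=\lceil\sqrt s\,\rho n\varepsilon\rceil,\qquad p=\min\{1,\beta n\varepsilon^2/s^2\}.$$
Arm $k$ is *uncovered* for block $b$ if $\|x_b\|_{\Sigma_k^{-1}}>1$. It is a *misfit* for block $b$ if
$$|y_{bk}-\langle x_b,\hat c_k\rangle|>\tau\big(1+\|x_b\|_{\Sigma_k^{-1}}\big).\tag{2}$$
An uncovered arm needs more samples, while a misfit shows that the probe list is too short.

*Visits.* A block contributes to the shared state through *visits*. A visit uses the values of $S$, $Q$ and $p$ in force when it begins, and it lasts exactly as long as $s+2Q$ queries. With probability $p$ it is *active*, and the block does the following.

1. It queries all arms of $S$, which reveals $x_b$.
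2. It computes the set $U\subseteq A$ of arms that were uncovered when the visit began. It queries a uniformly random subset $U'\subseteq U$ of size $\min\{Q,|U|\}$.
3. It queries a uniformly random subset $A'\subseteq A$ of size $\min\{Q,|A|\}$.

All unused time, including the whole of an inactive visit, is spent pulling the first arm of $A$.

A completed visit is *valid* if $S$ has not changed since it began. The shared state changes only at the end of an active valid visit. The update has two parts, and both tests use the state just before the update.

- For each $k\in U'$ that is still uncovered, store $(x_b,y_{bk})$.
- Then, if $A'$ contains a misfit, append one such arm to $S$ and erase all stored pairs. If $s=s_{\max}$, *close* the level instead.

If $s_{\max}=0$, all levels are closed from the start.

*Estimation.* A block stops visiting once it has completed $\Lambda$ valid visits with the same list $S$. Its *snapshot* is the shared state at the end of the last of these visits, before that visit's update. From then on it uses only the snapshot at this level.

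If $|A|\le Q$, the block queries every $k\in A$ and sets $\hat\mu_k=y_{bk}$. Otherwise it forms the $2s\times2s$ matrices
$$H_k=\begin{pmatrix}s\Sigma_k^{-1}&0\\0&s\varepsilon^{-2}\hat c_k\hat c_k^\top\end{pmatrix}$$
and builds disjoint groups $G_1,\dots,G_{2Q+1}\subseteq A$ in turn. To build $G_i$, it scans the arms of $A$ that are in no earlier group, and adds $k$ whenever $H_k\not\preceq I+\sum_{h\in G_i}H_h$. It queries every arm in every group and sets $\hat\mu_k=y_{bk}$ for these arms.

Each remaining arm $k\in A$ satisfies
$$H_k\preceq I+\sum_{h\in G_i}H_h\quad\text{for every }i.\tag{3}$$
By the lower diagonal block of (3) and fact (6) in the Appendix, the block can compute, for every $i$, a representation
$$\hat c_k=\sum_{h\in G_i}a_h\hat c_h+\frac{\varepsilon}{\sqrt s}\,z,\qquad \|a\|^2+\|z\|^2\le1.\tag{4}$$
Group $G_i$ predicts the value $\sum_{h\in G_i}a_hy_{bh}$ for arm $k$. The estimate $\hat\mu_k$ is the median of the $2Q+1$ predictions. This step does not use $x_b$ and pulls no arm outside $A$.

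> **Algorithm 1: PT, as run by one block**
>
> **Require:** $J,K,T,\beta,s_{\max}$
>
> 1. Set $A=[K]$ and $\ell=1$.
> 2. Make visits at level $\ell$ until $\Lambda$ of them are valid with the same list $S$. If the level is closed, or closes before then, run a fresh copy of UCB on $A$ for the rest of the block.
> 3. Compute $\hat\mu_k$ for all $k\in A$ from the snapshot.
> 4. Replace $A$ by $\{k\in A:\hat\mu_k\ge\max_{h\in A}\hat\mu_h-2w\}$.
> 5. Increase $\ell$ by one and return to line 2.

**Theorem 1.** *Run PT with*
$$\beta=\Big(\frac{JK}{T^2}\Big)^{1/5},\qquad s_{\max}=\Big\lfloor\Big(\frac{\sqrt{JKT}}{\rho T}\Big)^{1/3}\Big\rfloor.$$
*It uses a number of arithmetic operations polynomial in $K$ and $T$. For every schedule and all reward distributions, $R_T=\tilde O(\sqrt{JKT})$. Moreover, simultaneously for all $r\ge1$,*
$$R_T=\tilde O\Big(r^3\sqrt{(J+K)T}+r^3(JK)^{1/5}T^{3/5}+r^{3/2}\xi_rT\Big).\tag{5}$$

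The proof is in Appendix B.

**Remark 2.** The second term of (5) is at most the first when $T\le(J+K)^5/(JK)^2$. In this range, (5) matches Remark 1 up to logarithms for matrices of any fixed rank $r\ge2$. We do not show that the second term is necessary outside this range.

**Benefit of Transfer.** Take $J\ge K$ tasks of length $n$ whose means have fixed rank. NT-UCB pays order $\min\{n,\sqrt{Kn}\}$ per task in the worst case. PT pays, on average over the tasks,
$$\tilde O\big(\sqrt n+(K/J)^{1/5}n^{3/5}\big).$$
This is $\tilde O(n^{3/5})$ even when a task is too short to pull each arm once. It becomes $\tilde O(\sqrt n)$ when $J\ge K\sqrt n$.

The exponent can be read off informally. At accuracy $\varepsilon$, a task can afford $Q\approx n\varepsilon^2$ queries. An active visit supplies samples to $Q$ arms and spends about $\varepsilon^{-2}$ steps on probes. About $K/Q$ such visits are needed. Balancing their cost $K/(n\varepsilon^4)$ against $\varepsilon T$ gives $(JK)^{1/5}T^{3/5}$.

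**Remark 3.** The theorem also allows the common factors to drift. Suppose tasks of length $n$ arrive in sequence, with
$$\mu_k^j=\langle u_j,v_k^j\rangle,\qquad u_j,v_k^j\in\mathbb R^r,\qquad \|u_j\|_1\le1,\qquad \|v_k^{j+1}-v_k^j\|_\infty\le\epsilon.$$
The adjacent similarity of [1] is the case $r=1$, $u_j=1$. Any $W$ consecutive tasks have $\xi_r\le W\epsilon$. Restarting PT every $W\le J$ tasks therefore gives
$$\frac{R_T}{T}=\tilde O\Big(r^3\Big[\frac1{\sqrt n}+\sqrt{\frac K{Wn}}+\Big(\frac K{Wn^2}\Big)^{1/5}+W\epsilon\Big]\Big).$$

### C. Probe-Transfer for policy identification

Now let the tasks $j_t$ be drawn independently from an unknown distribution $\nu$. The goal is to output a policy $\pi:[J]\to[K]$ with small loss $\mathcal L(\pi)=\sum_j\nu_j\Delta^j_{\pi(j)}$. Pulling a probe now costs no more than any other pull.

Run PT with $\beta=1$ and $s_{\max}=K$. Let $\pi_t(j)$ be the first arm of the candidate set that would be in force at step $t$ if $j_t=j$. Output $\hat\pi=\pi_t$ for a uniformly random $t\in[T]$.

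**Theorem 2.** *This procedure runs in polynomial time. For every $\nu$, all reward distributions and all $r\ge1$,*
$$\mathbb E\,\mathcal L(\hat\pi)=\tilde O\Big(r^3\sqrt{(J+K)/T}+r^{3/2}\xi_r\Big).$$

The proof is in Appendix C.

For a matrix of rank $r$, Markov's inequality shows that $\tilde O(r^6(J+K)/\alpha^2)$ samples give loss at most $\alpha$ with probability $0.9$. Lee et al. [4] prove that $\Omega(\min\{r(J+K),JK\}/\alpha^2)$ samples are necessary. Their upper bound for general rank has order $(J+K)/\alpha^{2+r}$. The order $(J+K)/\alpha^2$ is obtained in [9] under incoherence, conditioning and near-uniformity assumptions.

## IV. COMPARISON OF RATES

The table lists the regret per step for $J=K$, $n=T/J$ and fixed rank $r\ge2$, with logarithms omitted. The entries are theoretical bounds, and we report no simulations.

| Method | Conditions besides rank $r$ | Regret per step |
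|---|---|---|
| NT-UCB | none | $K^{1/2}n^{-1/2}$ |
| Lee et al. [4] | random arrivals | $n^{-1/(3r+2)}$ |
| Jain and Pal [6] | incoherence, tasks served in parallel | $n^{-1/3}$ |
| Jedra et al. [9] | incoherence, bounded condition number, nearly uniform arrivals | $K^{1/4}n^{-1/2}$ |
| **PT** | **none** | $\min\{n^{-2/5},K^{1/2}n^{-1/2}\}$ |
| Lower bound | | $n^{-1/2}$ |

PT improves on the bounds of [4] and [6] under weaker conditions. It improves on the bound of [9] when $n<K^{5/2}$. For longer tasks, the bound of [9] is smaller on the instances that it covers.

## V. CONCLUSIONS

Low rank alone is enough for efficient transfer between bandit tasks. The agent needs no information about the similarity, and it keeps the worst-case no-transfer rate when there is none. For policy identification, and for regret in the range of Remark 2, the rates are optimal up to logarithms and the power of $r$.

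We have not reached the lower bound when $J$ and $K$ are comparable and the tasks are long. The main question left open is whether a polynomial-time algorithm can improve $n^{-2/5}$ to $n^{-1/2}$ there, for all low-rank matrices.

## APPENDIX

A block reaches level $\ell>1$ only after completing a query at level $\ell-1$. So every level that is reached has $\varepsilon^{-2}\le4T$, and there are at most $\Lambda$ such levels.

For each block, level and arm, draw in advance the rewards for the first query. All other pulls use separate independent rewards. This does not change the law of the process, and it defines $y_{bk}$ and $x_b$ even when they are never observed. We call the collection of all $y_{bk}$ the *table*.

The table is *accurate* if, at every level, each $y_{bk}$ is within $\varepsilon$ of its mean. There are at most $2JK\Lambda\le4T^3$ entries. By Hoeffding's inequality, each is inaccurate with probability at most $2e^{-4\Lambda}\le2(2T)^{-5}$. Hence the table is accurate with probability at least $1-1/T$.

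### A. Supporting lemmas

If $ZZ^\top$ is invertible, then
$$vv^\top\preceq ZZ^\top\iff v^\top(ZZ^\top)^{-1}v\le1\iff v=Za\text{ for some }\|a\|\le1.\tag{6}$$
Indeed, $a=Z^\top(ZZ^\top)^{-1}v$ is the solution of $Za=v$ with least norm, and its squared norm is $v^\top(ZZ^\top)^{-1}v$.

**Lemma 2.** *Let $F_1,\dots,F_m$, with $m\le T$, be positive semidefinite $d\times d$ matrices of norm at most $(2T)^4$. If $F_i\not\preceq I+\sum_{h<i}F_h$ for every $i$, then $m\le5d\Lambda$.*

*Proof.* Put $V=I+\sum_{h<i}F_h$. The matrix $V^{-1/2}F_iV^{-1/2}$ has an eigenvalue above one, so $\det(V+F_i)>2\det V$. Therefore $2^m\le(1+T(2T)^4)^d\le(2T)^{5d}$. ∎

**Lemma 3.** *For every table and every level, the following hold.*

(i) *Each arm has at most $L/2$ stored pairs, and each group has at most $L$ arms.*

(ii) *Suppose some $c$ with $\|c\|\le1$ satisfies $|y_{bk}-\langle x_b,c\rangle|\le5\varepsilon\sqrt s$ for all blocks $b$. Then arm $k$ is not a misfit for any block while the list is $S$.*

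(iii) *No arm of $S$ is a misfit, and $s\le K$.*

*Proof.* We use induction over the successive lists, so we may assume that $S$ has distinct entries. Then $s\le K\le T$.

(i) A pair is stored only when $\|x\|_{\Sigma_k^{-1}}>1$. By (6), the matrices $xx^\top/\varepsilon^2$ of the pairs stored for one arm satisfy the hypothesis of Lemma 2. Their norms are at most $s/\varepsilon^2\le(2T)^2$. So there are at most $5s\Lambda=L/2$ of them.

The vector $\hat c_k$ minimizes $\sum(y-\langle x,c\rangle)^2+\varepsilon^2\|c\|^2$. Comparison with $c=0$ gives $\|\hat c_k\|^2\le T/\varepsilon^2\le(2T)^2$. Thus $\|H_k\|\le(2T)^4$, and Lemma 2 with $d=2s$ bounds the size of a group by $L$.

(ii) Let $X$ be the matrix whose rows are the covariates stored for arm $k$, followed by the rows of $\varepsilon I$. Let $Y$ list the stored answers, followed by $s$ zeros. Then $\Sigma_k=X^\top X$, and $X(\hat c_k-c)$ is the orthogonal projection of $Y-Xc$ onto the range of $X$. Hence
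$$\|\hat c_k-c\|_{\Sigma_k}\le\|Y-Xc\|\le\varepsilon\sqrt{25sL+1}\le\tau.$$
It follows that
$$|y_{bk}-\langle x_b,\hat c_k\rangle|\le5\varepsilon\sqrt s+\tau\|x_b\|_{\Sigma_k^{-1}}.$$
Since $5\varepsilon\sqrt s\le\tau$, this rules out (2).

(iii) For $k\in S$, apply (ii) with a coordinate vector $c$. Any appended arm therefore lies outside $S$, which continues the induction. ∎

The next lemma is the only place where low rank is used.

**Lemma 4.** *Let $r\le K$ and let the table be accurate. At every level with $\varepsilon\ge\xi_r$, the probe list never has more than $6r\Lambda$ arms.*

*Proof.* Let $M$ attain $\xi_r$, so that $|M_{jk}|\le3/2$. Among the columns of $M$, choose a basis of the column space with maximal volume, that is, a barycentric spanner [19]. By Cramer's rule, every column has coefficients in $[-1,1]$ in this basis. After rescaling, we obtain
$$M_{jk}=\langle u_j,v_k\rangle,\qquad u_j,v_k\in\mathbb R^r,\qquad\|u_j\|\le1,\qquad\|v_k\|\le2r.$$
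If block $b$ belongs to task $j$, then $|y_{bk}-\langle u_j,v_k\rangle|\le2\varepsilon$ for all $k$.

Suppose that $v_kv_k^\top\preceq\varepsilon^2I+\sum_{i\in S}v_iv_i^\top$. By (6), $v_k=\sum_{i\in S}c_iv_i+\varepsilon z$ with $\|c\|^2+\|z\|^2\le1$. For every block $b$,
$$|y_{bk}-\langle x_b,c\rangle|\le2\varepsilon+2\varepsilon\|c\|_1+\varepsilon\le5\varepsilon\sqrt s.$$
By Lemma 3(ii), arm $k$ is not a misfit and cannot be appended.

So the matrices $v_kv_k^\top/\varepsilon^2$ of the appended arms satisfy the hypothesis of Lemma 2. Their norms are at most $16T^3\le(2T)^4$. Hence $s\le1+5r\Lambda\le6r\Lambda$. ∎

A block *fails* at a level if it completes line 3 of Algorithm 1 and some $\hat\mu_k$, $k\in A$, differs from the mean of arm $k$ by more than $w$.

**Lemma 5.** *Let the table be accurate. If a block fails, then $|A|>Q$, and in its snapshot $A$ contains either a misfit or more than $Q$ uncovered arms.*

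*Proof.* Arms that are queried in line 3 have error at most $\varepsilon\le w$. So failure requires $|A|>Q$.

Suppose that $A$ contains no misfit and at most $Q$ uncovered arms. The groups are disjoint, so at least $Q+1$ of them contain no uncovered arm. Fix such a group $G$ and an arm $k\in A$ outside all groups. The upper diagonal block of (3) gives
$$\|x_b\|^2_{\Sigma_k^{-1}}\le\frac{\|x_b\|^2}{s}+\sum_{h\in G}\|x_b\|^2_{\Sigma_h^{-1}}\le1+L.$$
Put $e_h=y_{bh}-\langle x_b,\hat c_h\rangle$. As there is no misfit, $|e_h|\le2\tau$ for $h\in G$, and $|e_k|\le\tau(1+\sqrt{1+L})$. By (4),
$$\Big|y_{bk}-\sum_{h\in G}a_hy_{bh}\Big|=\Big|e_k-\sum_{h\in G}a_he_h+\frac{\varepsilon}{\sqrt s}\langle x_b,z\rangle\Big|\le\tau\big(1+\sqrt{1+L}\big)+2\tau\sqrt L+\varepsilon.$$
Since $L\ge20$, the prediction of $G$ is within $3.5\tau\sqrt L+2\varepsilon\le w$ of the mean of arm $k$. This holds for a majority of the groups, so it holds for the median. The block does not fail. ∎

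**Lemma 6.** *Condition on an accurate table, and fix a level and a list size $s$. The expected number of blocks that fail at this level with a snapshot of list size $s$ is at most $2KL/(pQ)$.*

*Proof.* The list only grows, so it has size $s$ during a single interval of time. Consider the valid visits in this interval. For such a visit, let $U^-$ be the set of uncovered arms of $A$ at its beginning. Let $U^+$ be the same set at its end, before the update. The matrices $\Sigma_k$ only increase during the interval, so the uncovered set of a block only shrinks. Define two types of visit.

- Type I: $|U^+|>Q$ and $|U^+|\ge|U^-|/2$.
- Type II: $|A|>Q$, and $A$ contains a misfit just before the update.

Every failing block makes a visit of one of these types. If its snapshot contains a misfit in $A$, its last visit is of type II. Otherwise, Lemma 5 shows that $|U^+|>Q$ at its last visit, and hence at each of its $\Lambda$ valid visits with this list. If none of these were of type I, each would more than halve the uncovered set. Fewer than $K2^{-\Lambda}<1$ uncovered arms would remain, a contradiction.

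To count the two types, give each possible visit an independent random seed. The seed determines whether the visit is active and how its two subsets are sampled. It affects neither the duration of the visit nor the shared state before the visit ends.

Reveal the seeds in the order in which the visits end. The table, the schedule and the seeds revealed so far determine which visit ends next. They also determine its candidate set and the shared state at its beginning and just before its update. So the type of a visit is known before its seed is revealed, and the seed is independent of this information.

A visit of type I therefore stores, in conditional expectation,
$$pQ\,\frac{|U^+|}{|U^-|}\ge\frac{pQ}{2}$$
pairs. By Lemma 3(i), at most $KL/2$ pairs are stored during the interval. The expected number of type I visits is thus at most $KL/(pQ)$.

A visit of type II detects a misfit with conditional probability at least $pQ/K$. A detection changes the list or closes the level, so it happens at most once. The expected number of type II visits is thus at most $K/(pQ)$. Adding the two bounds proves the lemma. ∎

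Let $A_t$ be the candidate set in force at step $t$.

**Lemma 7.** *Condition on an accurate table. Let $\sigma\ge1$ be an integer and let $\theta\ge\sigma\rho$. Suppose that $s\le\sigma$ always holds at every level with $\varepsilon\ge\theta$. Call a step exempt if it is played by UCB in a block that switched to UCB at such a level without having failed. Then*
$$\mathbb E\sum_{t\text{ not exempt}}\ \max_{k\in A_t}\Delta_k^{j_t}=\tilde O\big(\sigma^3\rho T+\sigma^{3/2}\theta T\big).$$

*Proof.* Suppose $A$ contains an optimal arm and the block does not fail. Then line 4 keeps that arm and keeps only arms of gap at most $4w$. Put
$$g(\varepsilon)=1920\Lambda\sigma^{3/2}\varepsilon.$$
Consider the levels with $\varepsilon\ge\theta$, together with the first level with $\varepsilon<\theta$. A block that enters one of them without having failed has an optimal arm in $A$, and all its candidates have gap at most $g(\varepsilon)$. For level 1 this holds because $g(1/2)\ge1$. Candidate sets only shrink, so the gap bound persists for the rest of the block, even after a failure.

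From (1) and $n\ge T/J$ we have
$$\rho^2n\ge1,\qquad \frac K\rho\le\rho T,\qquad\frac{K}{\beta n\rho^3}\le\rho T.\tag{7}$$
The non-exempt steps fall into three classes.

*(a) Steps at a level with $\varepsilon\ge\theta$, before any failure.* A block begins at most $\Lambda$ visits with any one list, because all but the last of them are valid. Let $Q_\sigma$ and $L_\sigma$ be the values of $Q$ and $L$ at $s=\sigma$. By (7), $\rho n\varepsilon\ge\sigma$, so $\sigma\le Q_\sigma\le2\sqrt\sigma\rho n\varepsilon$. The block thus spends at most
$$\frac{2\Lambda}{\varepsilon^2}\Big[\Lambda\sigma(\sigma+2Q_\sigma)+(2Q_\sigma+1)L_\sigma\Big]=\tilde O\Big(\frac{\sigma^{3/2}\rho n}{\varepsilon}\Big)$$
such steps at this level. Each contributes at most $g(\varepsilon)$. Summing over at most $2J$ blocks and $\Lambda$ levels gives $\tilde O(\sigma^3\rho T)$.

*(b) Steps after a first failure at a level with $\varepsilon\ge\theta$.* Each such block contributes at most $ng(\varepsilon)$. For $s\le\sigma$,
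$$\frac LQ\le\frac{10\Lambda\sqrt\sigma}{\rho n\varepsilon},\qquad \frac1p\le1+\frac{\sigma^2}{\beta n\varepsilon^2}\le1+\frac1{\beta n\rho^2}.$$
Sum Lemma 6 over $s\le\sigma$. The expected contribution of the level is at most
$$ng(\varepsilon)\cdot\frac{20\Lambda\sigma^{3/2}K}{\rho n\varepsilon}\Big(1+\frac1{\beta n\rho^2}\Big)=\tilde O\Big(\sigma^3\Big[\frac K\rho+\frac K{\beta n\rho^3}\Big]\Big).$$
By (7), the sum over the levels is $\tilde O(\sigma^3\rho T)$.

*(c) Steps after passing all levels with $\varepsilon\ge\theta$ without failure.* Each contributes at most $g(\theta)$, for a total of $\tilde O(\sigma^{3/2}\theta T)$. ∎

### B. Proof of Theorem 1

*Running time.* There are at most $T$ visits and at most $2J\Lambda$ estimation steps. All matrices have dimension at most $2K$, by Lemma 3(iii). Groups are built only when $Q<K$, so an estimation step builds at most $2K$ of them. Apart from sampling and taking medians, the algorithm only solves linear systems and tests positive semidefiniteness. The number of arithmetic operations is therefore polynomial in $K$ and $T$.

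*Cost of probing.* An arm outside $A_t$ is pulled only when an active visit queries the probes. At one level, a block begins at most $\Lambda$ visits for each list size $s\le K$. Its expected number of probe pulls at that level is at most
$$\sum_{s=1}^K\Lambda\cdot\frac{\beta n\varepsilon^2}{s^2}\cdot s\cdot\frac{2\Lambda}{\varepsilon^2}\le2\Lambda^3\beta n.$$
Over all blocks and levels, this is at most $8\Lambda^4\beta T$. The chosen $\beta$ gives
$$\beta T\le\rho T=\sqrt{(J+K)T}+(JK)^{1/5}T^{3/5}.$$
So probing costs $\tilde O(\rho T)$. Inaccurate tables contribute at most $1$ to $R_T$. It remains to bound the regret of the other pulls, given an accurate table.

*The no-transfer rate.* If $s_{\max}=0$, every block runs UCB, and Lemma 1 gives $\tilde O(J\sqrt{Kn})=\tilde O(\sqrt{JKT})$.

Otherwise, apply Lemma 7 with $\sigma=s_{\max}$ and $\theta=\sigma\rho$. Probes and non-exempt steps cost $\tilde O(s_{\max}^3\rho T)=\tilde O(\sqrt{JKT})$. In exempt steps, UCB uses fresh rewards on a set that contains an optimal arm. By Lemma 1, these steps also cost $\tilde O(\sqrt{JKT})$ in total.

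*The bound (5).* Since $\xi_K=0$, it suffices to treat $r\le K$. Put $\sigma=6r\Lambda$.

If $\sigma\ge s_{\max}$, then $\sqrt{JKT}\le(\sigma+1)^3\rho T$, and (5) follows from the no-transfer rate.

If $\sigma<s_{\max}$, put $\theta=\max\{\sigma\rho,\xi_r\}$. By Lemma 4, every level with $\varepsilon\ge\theta$ has $s\le\sigma$. None of these levels closes, so no step is exempt. Lemma 7 and the bound on probing give
$$R_T=\tilde O\big(\sigma^3\rho T+\sigma^{3/2}\theta T\big)=\tilde O\big(r^3\rho T+r^{3/2}\xi_rT\big),$$
which is (5). ∎

### C. Proof of Theorem 2

The running time is bounded as above, and we may again assume $r\le K$. With $\beta=1$, (1) gives $\rho\le2\sqrt{(J+K)/T}$. By Lemma 3(iii), a list of $K$ arms has no misfit. So no level closes and no step is exempt.

Condition on the schedule, and apply Lemmas 4 and 7 with $\sigma=6r\Lambda$ and $\theta=\max\{\sigma\rho,\xi_r\}$. Inaccurate tables contribute at most $1$. Since $\pi_t(j_t)\in A_t$,
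$$\mathbb E\sum_{t=1}^T\Delta^{j_t}_{\pi_t(j_t)}=\tilde O\big(r^3\sqrt{(J+K)T}+r^{3/2}\xi_rT\big).$$
The policy $\pi_t$ is determined before $j_t$ is drawn. After averaging over the schedule, the left side therefore equals $\sum_t\mathbb E\,\mathcal L(\pi_t)=T\,\mathbb E\,\mathcal L(\hat\pi)$. ∎
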